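# A Short Convergence Proof for Nesterov's Method with Adaptive Line Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nesterov's method is a standard tool for large convex problems, and in practice its step size is chosen by a line search. The main theorem of Liu, Chen and Ye's *Large-Scale Sparse Logistic Regression* bounds the error of one such scheme by the accepted step sizes, for convex and strongly convex functions together. Its proof rests on estimate sequences. Later analyses use a potential instead, but they either derive a recurrence for an auxiliary sequence or cancel several quadratic terms against each other. We give a proof that does neither. A one-line identity exhibits a weighted mean, after which the potential contracts in three inequalities: the line search test, Jensen's inequality, and the tangent lower bound. The proof quotes no convergence result, allows the step sizes to move in both directions, and extends to the projected method.

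**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Nesterov's method, adaptive line search, potential function, Jensen's inequality

## 1. INTRODUCTION

Accelerated gradient methods [1, 4, 11] are widely used to fit sparse models to high-dimensional data. Their natural step size depends on a Lipschitz constant that is seldom available. For their Lassplore solver, Liu, Chen and Ye [10] adapted Nesterov's general scheme so that the momentum is recomputed for each trial step size. Their Theorem 4 gives an accelerated sublinear rate, and also a linear rate when a positive lower bound on the strong convexity parameter is supplied.

Results of this type have been proved in many ways. The proof in [10] follows Nesterov's estimate sequences [11], which Florea and Vorobyov later generalized [5]. Potential arguments are surveyed in [4], and Vandenberghe's notes [13] treat the same recursion with a line search. Chambolle and Pock [3] analyzed a strongly convex version of FISTA, to which Calatroni and Chambolle [2] added non-monotone backtracking. Lin, Lu and Xiao [8] and Lin, Mairal and Harchaoui [7] gave direct proofs for coordinate and proximal point versions. A concise fixed-step analysis appears in [9]. Recently, Li and Wang [6] proved a potential inequality for a broad family of momentum parameters.

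In this paper, we prove Theorem 4 of [10] in full by a shorter route. The ingredients are known. The potential is the usual one [6, 8, 13], and the comparison point between the current iterate and the minimizer is used in [3, 7, 12]. Convexity of the squared norm is used in [7, 8], and the scalar rate estimate is Nesterov's [11]. Our contribution is an arrangement that removes the algebra connecting them. We compare with the *tangent plane* rather than with the objective, and we read the required weighted mean directly from the momentum formula.

**Organization:** Section 2 fixes the assumptions and Section 3 recalls the scheme. Section 4 presents the argument, Section 5 adds constraints, Section 6 compares it with earlier proofs, and Section 7 concludes. Complete proofs are in the Appendix.

## 2. SMOOTH CONVEX MINIMIZATION

Let $g:\mathbb R^n\to\mathbb R$ be convex with a Lipschitz gradient $g'$. Let $x^*$ be a minimizer and $g^*=g(x^*)$. As in [10], we are given $\tilde\mu\ge0$ such that $\langle g'(z)-g'(s),z-s\rangle\ge\tilde\mu\|z-s\|^2$ for all $z,s$.

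Denote the tangent plane at $s$ by $\ell_s(z)=g(s)+\langle g'(s),z-s\rangle$. Then

$$g(z)-\ell_s(z)=\int_0^1\langle g'(s+t(z-s))-g'(s),\,z-s\rangle\,dt\ \ge\ \frac{\tilde\mu}{2}\|z-s\|^2. \tag{1}$$

Our proofs use no other property of $g$. The Lipschitz condition serves only to make the line search terminate.

## 3. THE ADAPTIVE LINE SEARCH SCHEME

Algorithm 2 of [10] starts from $x_{-1}=x_0$, $\alpha_{-1}=1/2$, $\lambda_0=1$ and $\gamma_0\ge\tilde\mu$. Iteration $k\ge0$ ends with $L_k>0$ and $\alpha_k\in(0,1)$ satisfying

$$L_k\alpha_k^2=\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\tilde\mu,\qquad \lambda_{k+1}=(1-\alpha_k)\lambda_k, \tag{2}$$

$$s_k=x_k+\frac{\gamma_k(1-\alpha_{k-1})}{\alpha_{k-1}(\gamma_k+L_k\alpha_k)}\,(x_k-x_{k-1}), \tag{3}$$

$$x_{k+1}=s_k-\frac1{L_k}g'(s_k),\qquad g(x_{k+1})\le g(s_k)-\frac1{2L_k}\|g'(s_k)\|^2. \tag{4}$$

The root $\alpha_k\in(0,1)$ exists when $\gamma_k>0$ and $L_k>\tilde\mu$, which the algorithm presupposes.

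The line search doubles a trial value of $L_k$ until the inequality in (4) holds. The next iteration starts from the trial value $h(\tau_k)L_k$, where

$$\tau_k=2L_k\,\frac{g(s_k)-g(x_{k+1})}{\|g'(s_k)\|^2},\qquad h(\tau)=\begin{cases}1,&\tau\le5,\\0.8,&\tau>5.\end{cases} \tag{5}$$

If $g'(s_k)=0$, then $x_{k+1}$ is optimal, and we read the undefined ratio as $\tau_k=1$. Throughout, $L_k$ denotes the accepted value.

## 4. THE PROPOSED PROOF

### 4.1 Contraction of the Potential

Define $v_k$ and $E_k$ by

$$x_k=(1-\alpha_{k-1})x_{k-1}+\alpha_{k-1}v_k,\qquad E_k=g(x_k)-g^*+\frac{\gamma_k}{2}\|v_k-x^*\|^2. \tag{6}$$

In particular, $v_0=x_0$. The vector $v_k$ only abbreviates a combination of two consecutive iterates, and we never need a recurrence for it.

**LEMMA 1.** *If (2)–(4) hold, then $E_{k+1}\le(1-\alpha_k)E_k$.*

The idea is to place the origin at $x^*$ and use the point $y=(1-\alpha_k)x_k$. The line search test bounds $E_{k+1}$ by $\ell_{s_k}(y)+\frac{L_k}2\|s_k-y\|^2$. The momentum formula says that $(s_k-y)/\alpha_k$ is the mean of $v_k$ and $s_k$, weighted by the two summands of $\gamma_{k+1}$ in (2). The bound therefore splits into a part that is at most $(1-\alpha_k)E_k$ and a part that is at most zero.

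### 4.2 The Convergence Rate

The second lemma involves only scalars.

**LEMMA 2.** *If (2) holds and $\gamma_0\ge\tilde\mu$, then*

$$\lambda_N\le\min\left\{\prod_{k=0}^{N-1}\Big(1-\sqrt{\tilde\mu/L_k}\Big),\ \Big(1+\frac12\sum_{k=0}^{N-1}\sqrt{\gamma_0/L_k}\Big)^{-2}\right\}. \tag{7}$$

The two lemmas give the main result.

**THEOREM 1.** *Every run satisfying (2)–(4), with the initial values of Section 3 and any rule for choosing $L_k$, satisfies (7) and*

$$g(x_N)-g^*\le\lambda_N\Big[g(x_0)-g^*+\frac{\gamma_0}2\|x_0-x^*\|^2\Big]. \tag{8}$$

*For Algorithm 2 of [10], which uses rule (5), we also have*

$$\lambda_N\le\min\left\{\prod_{k=1}^{N}\Big(1-\sqrt{\tilde\mu/L_k}\Big),\ \Big(1+\frac12\sum_{k=1}^{N}\sqrt{\gamma_0/L_k}\Big)^{-2}\right\}. \tag{9}$$

Inequalities (8) and (9) are exactly Theorem 4 of [10].

The two index ranges differ for a reason. Convexity forces $\tau_k\le2$, so rule (5) never lowers $L_k$, and (7) is then at least as strong as (9). For rules that do lower $L_k$, (9) can fail. Take $g(x)=x^2/2$, $\gamma_0=\tilde\mu=1$, $L_0=10$ and $L_1=8$. Both steps pass the test, but $\lambda_1=1-1/\sqrt{10}>1-1/\sqrt8$. Thus (7) is the correct form for step sizes that move in both directions.

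## 5. THE CONSTRAINED CASE

Let $G$ be closed and convex, with Euclidean projection $\pi_G$. The Lassplore iteration [10, Algorithm 3] replaces (4) by

$$x_{k+1}=\pi_G\Big(s_k-\frac1{L_k}g'(s_k)\Big),\qquad g(x_{k+1})\le\ell_{s_k}(x_{k+1})+\frac{L_k}2\|x_{k+1}-s_k\|^2. \tag{10}$$

It also uses a different ratio $\tau_k$, under which $L_k$ can decrease. Only one inequality in our proof needs a new justification.

**THEOREM 2.** *Let $x_0\in G$, let $x^*$ minimize $g$ over $G$, and put $g^*=g(x^*)$. Every run satisfying (2), (3) and (10), with the initial values of Section 3, satisfies (7) and (8).*

For logistic regression with the penalty $\frac\rho2\|w\|^2$, the value $\tilde\mu=0$ is always admissible. The value $\tilde\mu=\rho$ used in [10] satisfies (1) if the intercept is omitted or carries the same penalty. With an unpenalized intercept $c$, the curvature in $c$ tends to zero as $|c|\to\infty$, so (1) holds globally only for $\tilde\mu=0$.

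## 6. COMPARISON WITH EXISTING PROOFS

The simplification lies in Lemma 1. Lemma 2 is Nesterov's estimate [11, Lemma 2.2.4] with variable steps, where a closed form for $\gamma_k$ (compare [5, Eq. (60)]) replaces two inductions in [10].

Table 1 lists steps of earlier proofs that ours omits. Several of these works treat more general problems, so we list only steps that remain in the smooth, exact, deterministic case.

**Table 1: Steps of earlier proofs that the proof of Lemma 1 does not need.** Numbering follows the arXiv versions where available.

| Proof | Step sizes | Additional steps |
|---|---|---|
| Liu, Chen, Ye [10] | variable | Estimate functions; recurrences for their minimizers and minima; Theorems 2 and 3; conversion to momentum form |
| Calatroni, Chambolle [2] | variable | A second use of strong convexity; regrouping into the squares of their (4.1), with rational coefficients |
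| Li, Wang [6] | variable | The norm identities of their Lemmas 2.5 and 3.9; collection of coefficients; a sign check on a residual square |
| Liu [9] | fixed | Separate convex and strongly convex proofs; a recurrence for $v_k$ and expansion of its square; a three-point identity |
| Lin, Lu, Xiao [8] | fixed | A proximal update for a third sequence, which would still have to be converted to (3) |
| Lin, Mairal, Harchaoui [7] | fixed | A second use of strong convexity; cancellation of the resulting multiple of $\Vert x_k-x^*\Vert^2$ |

The closest arguments are [7] and [8]. Our weighted mean is the center of the proximal step in [8], and our comparison point is that of [7]. Two choices account for the saving. First, we keep the tangent plane until the last inequality. It is affine, so it splits exactly at $y$, and the term $\|x_k-x^*\|^2$ never arises. Second, we obtain the mean from (3) itself, so there is no second form of the algorithm to introduce and identify with the first.

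When $\tilde\mu=0$, our Jensen step is an equality and the argument reduces to the classical one for convex functions [1, 12]. We claim no gain in that special case. The gain is that the full theorem, with any admissible $\tilde\mu$, $\gamma_0$ and step sizes, now takes the same number of steps.

## 7. CONCLUSION

We have proved the convergence theorem of Liu, Chen and Ye from one linear identity, three inequalities and a scalar telescoping sum. The argument works directly on the momentum form of the method and treats convex and strongly convex objectives together. It also gives the correct index range for non-monotone step sizes and covers the projected iteration.

## APPENDIX

**Proof of Lemma 1:** Translate so that $x^*=0$ and $g^*=0$. Drop the index $k$, write $\ell=\ell_s$, and put $y=(1-\alpha)x$.

By (6), $v_k-x_k=\frac{1-\alpha_{k-1}}{\alpha_{k-1}}(x_k-x_{k-1})$. So (3) reads $(\gamma+L\alpha)(s-x)=\gamma(v-x)$, that is, $L\alpha(s-x)=\gamma(v-s)$. Together with (2), this gives

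$$L\alpha(s-y)=L\alpha^2s+(1-\alpha)\gamma(v-s)=(1-\alpha)\gamma\,v+\alpha\tilde\mu\,s.$$

The two coefficients on the right are nonnegative and sum to $L\alpha^2$. Hence $(s-y)/\alpha$ is a weighted mean of $v$ and $s$, and we have

$$\begin{aligned}
E_{k+1}&=g(x_{k+1})+\frac L2\|x_{k+1}-y\|^2\\
&\le\ell(y)+\frac L2\|s-y\|^2\\
&\le(1-\alpha)\Big[\ell(x)+\frac\gamma2\|v\|^2\Big]+\alpha\Big[\ell(0)+\frac{\tilde\mu}2\|s\|^2\Big]\\
&\le(1-\alpha)E_k.
\end{aligned} \tag{11}$$

The equality uses $\gamma_{k+1}=L\alpha^2$ and $\alpha v_{k+1}=x_{k+1}-y$. The first inequality is the test in (4), because

$$\frac L2\|x_{k+1}-y\|^2=\frac L2\|s-y\|^2+\langle g'(s),y-s\rangle+\frac1{2L}\|g'(s)\|^2.$$

The second uses that $\ell$ is affine, together with Jensen's inequality for $\|\cdot\|^2$ at the mean above. The third is (1), which gives $\ell(x)\le g(x)$ and $\ell(0)+\frac{\tilde\mu}2\|s\|^2\le g(0)=0$. ∎

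**Proof of Lemma 2:** By (2), step $k$ multiplies both $\gamma_k-\tilde\mu$ and $\lambda_k$ by $1-\alpha_k$. Since $0<\lambda_{k+1}\le1$ and $\gamma_0\ge\tilde\mu\ge0$, we get

$$L_k\alpha_k^2=\gamma_{k+1}=\lambda_{k+1}\gamma_0+(1-\lambda_{k+1})\tilde\mu\ \ge\ \max\{\tilde\mu,\ \lambda_{k+1}\gamma_0\}.$$

The first lower bound gives $0<1-\alpha_k\le1-\sqrt{\tilde\mu/L_k}$, and multiplying over $k$ proves the product estimate. The second lower bound, with $\sqrt{1-\alpha_k}\le1-\alpha_k/2$, gives

$$\frac1{\sqrt{\lambda_{k+1}}}-\frac1{\sqrt{\lambda_k}}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{\lambda_{k+1}}}\ge\frac{\alpha_k}{2\sqrt{\lambda_{k+1}}}\ge\frac12\sqrt{\frac{\gamma_0}{L_k}}.$$

Summing over $k=0,\dots,N-1$ and using $\lambda_0=1$ proves the other estimate. ∎

**Proof of Theorem 1:** Lemma 2 is (7). Lemma 1 gives $g(x_N)-g^*\le E_N\le\lambda_NE_0$, which is (8) because $v_0=x_0$.

For (9), note that (1) and (4) give $g(x_{k+1})\ge\ell_{s_k}(x_{k+1})=g(s_k)-\|g'(s_k)\|^2/L_k$. Thus $\tau_k\le2$ and $h(\tau_k)=1$, so $L_{k+1}\ge L_k$. Replacing each $L_k$ by $L_{k+1}$ can therefore only increase the two bounds in (7), which yields (9). ∎

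**Proof of Theorem 2:** In the proofs of (7) and (8), condition (4) was used only for the first inequality of (11). Keep the notation of that proof, translating $G$ as well, and put $Q(z)=\ell(z)+\frac L2\|z-s\|^2$.

By (10), $x_{k+1}$ minimizes $Q$ over $G$, and $Q(x_{k+1})\ge g(x_{k+1})$. The point $y$ lies on the segment from $x_k\in G$ to $x^*\in G$, so $y\in G$ and $\langle Q'(x_{k+1}),y-x_{k+1}\rangle\ge0$. Expanding the quadratic $Q$ about $x_{k+1}$ gives

$$Q(y)\ge Q(x_{k+1})+\frac L2\|y-x_{k+1}\|^2\ge g(x_{k+1})+\frac L2\|y-x_{k+1}\|^2,$$

which is the required inequality. ∎
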